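# Sharp In-Context Error Rates for Transformer Classifiers Pre-trained on Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei and Vardi showed that a linear transformer pre-trained on clean, well-separated Gaussian mixture tasks learns to classify in-context. They asked what happens when the pre-training tasks are hard or mislabeled. We answer this question for isotropic mixtures, with upper and lower bounds on the excess test error whose exponents match up to constants. In dimension $d$ and with at most $cd^2$ tasks, the bounds hold for every pre-training signal strength and every label noise rate bounded away from $1/2$. For constant noise we also treat larger numbers of tasks, where the data cease to be separable. Noise makes the error non-monotone: with well-separated clusters, the exponent improves until there are $d$ tasks, collapses at $d^2$ tasks, and recovers fully only at $d^3$ tasks. The transformer can also fit every noisy pre-training target and every noisy in-context label while its test error tends to the noise rate.

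## 1 Introduction

A pre-trained transformer can solve a new classification problem from labeled examples placed in its prompt. How well it does so depends on the number, difficulty and label quality of the tasks it was trained on.

Frei and Vardi [FV25] introduced a model in which this dependence can be studied. A linear attention layer is trained by gradient descent on $B$ Gaussian mixture tasks in $\mathbb R^d$, each with $N$ examples and cluster means of norm $R$. It is tested on a task with $M$ examples, means of norm $\tilde R$, and labels flipped with probability $p$. Suppose the clusters have identity covariance, the pre-training labels are clean, and $R\gtrsim\sqrt d$. Their main theorem then bounds the test error by

$$p+Ce^{-cM}\mathbb 1(p>0)+C\exp\Big(-\frac{c\,(1\wedge B/d)}{\log^2(2B^2/\delta)}\sqrt{\mathsf S}\Big),\qquad \mathsf S:=d\wedge\tilde R^2\wedge\frac{M\tilde R^4}{d},\tag{1}$$

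with probability $1-O(\delta)$. Magen and Vardi [MV25] improved the dependence on $B$ and allowed a weaker signal, still with clean labels. The conclusion of [FV25] leaves open whether a transformer that has memorized noisy pre-training labels can generalize at all.

We flip each pre-training label with probability $q$. Our first contribution is a two-sided bound for $B\le cd^2$, with no condition on $R$. For $\tilde R\lesssim\sqrt d$, the excess test error is, up to constant factors,

$$\exp\Big(-\Theta\Big(\frac rd\,\mathsf S\ \wedge\ M\log\frac1p\Big)\Big),$$

where $r\le d$ is an explicit function of the pre-training parameters. In the setting of (1), we have $r/d\asymp1\wedge B/d$. So the square root and the logarithms in (1) can be removed, and the resulting exponent has the right order.

Our second contribution is to carry the analysis past the point where the noisy data can be interpolated. For $R\asymp\sqrt d$ and constant $q$, this gives the whole learning curve:

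| Number of tasks | $B\le d$ | $d\le B\le d^2$ | $d^2\le B\le d^3$ | $B\ge d^3$ |
|---|---|---|---|---|
| Order of $r$ | $B$ | $d^2/B$ | $B/d^2$ | $d$ |

Finally, we show that for $1\ll B\ll d^2$, benign overfitting can occur in pre-training and in-context at the same time.

## 2 Related Work

**In-context classification.** The closest works are [FV25] and [MV25]. The latter allows the task means to lie in a shared subspace, which we do not consider. For the full space, it assumes $p=q=0$, $N\gtrsim d/R^2$ and $\log(B/\delta)\lesssim R^2\lesssim d/\log^2(B/\delta)$. In our notation, its exponent is $\sqrt{r\mathsf S/d}\,/\log^2(B/\delta)$. Yoon and Yun [YY26] extend the approach to several classes, again with clean pre-training labels. From these papers we take the reduction of the test error to properties of the trained matrix by a Hanson–Wright inequality. They use its trace and Frobenius norm. The sharp exponent also requires its spectral norm.

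**Pre-training with about $d^2$ prompts.** Lu et al. [LLZ+24] found double descent at this scale for in-context regression. Rysmakhanov et al. [RLL+26] give cavity-method predictions for logistic teachers when $B\propto d^2$, including a separability boundary. They observe numerically that the anisotropy of the trained matrix decays roughly like $d^2/B$. Appendix C proves a rate of this form in the mixture model.

**Benign overfitting.** Max-margin classification of a single noisy mixture was analyzed in [CL21]. The works [WTZ22, HVZ25, TCFB25] show that label noise changes the behavior of interpolators when the signal is strong or the overparameterization is mild. The decreasing part of our curve is the analogue of that effect. Our features are rank-one matrices with dependent factors, so those results do not give the error exponent here.

**Techniques.** Applying the restricted isometry theorem of [ALPT11] to centered rank-one matrices follows Fengler and Jung [FJ19]. We also use leave-one-out comparisons, as in [EK18], and the small-ball method of [KM15].

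## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms, and $\wedge,\vee$ for minimum and maximum. The traceless part of a matrix is $W^\circ=W-(\operatorname{tr}W/d)I$. For a vector $w$, $D_w$ is the diagonal matrix with diagonal $w$, and $w_\pm$ are its positive and negative parts.

Fix $c_0\in(0,1/4)$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $c_0$ and may change between lines.

### 3.2 Setting

A task from $\mathcal D(R,N,q)$ has a mean $\mu$ uniform on $R\,\mathbb S^{d-1}$ and examples

$$x_i=\tilde y_i\mu+z_i,\qquad y_i=s_i\tilde y_i,\qquad i=1,\dots,N+1.$$

Here $\tilde y_i$ is a uniform sign, $z_i\sim\mathsf N(0,I)$, and the sign $s_i$ equals $-1$ with probability $q$. These variables and $\mu$ are independent. As in [FV25], the transformer with parameter $W\in\mathbb R^{d\times d}$ labels a query $x$ by the sign of

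$$\hat y(x;W)=\hat\mu^\top Wx,\qquad \hat\mu=\frac1N\sum_{i=1}^Ny_ix_i .$$

We draw $B$ independent tasks from $\mathcal D(R,N,q)$. The margin on task $\tau$ is $m_\tau(W)=y_{\tau,N+1}\hat\mu_\tau^\top Wx_{\tau,N+1}$. We run gradient descent with a small step size on $\mathcal L(W)=\sum_\tau\ell(m_\tau(W))$, where $\ell(m)=\log(1+e^{-m})$.

**Lemma 1.** *Almost surely, either the data are separable, meaning that some $W$ makes all margins positive, or $\mathcal L$ is coercive and strictly convex.*

In the first case, gradient descent converges in direction to the max-margin solution

$$\arg\min\{\|W\|_F^2:\ m_\tau(W)\ge1\text{ for all }\tau\},$$

and the same holds for the exponential loss [SHN+18]. In the second case it converges to the unique minimizer of $\mathcal L$. We write $W_\infty$ for the matrix so obtained.

The test task is drawn from $\mathcal D(\tilde R,M,p)$, and $\operatorname{err}(W)$ is the probability that $\operatorname{sign}\hat y(x_{M+1};W)\ne y_{M+1}$. Throughout, $p,q\in[0,\frac12-c_0]$ and $\delta\in(0,1)$. For a large constant $C_0$, we assume:

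- **(A1)** $d\ge C_0\log(2B/\delta)$.
- **(A2)** If $q>0$, then $N\ge C_0\log(2B/\delta)$ and $B\ge C_0\log(2/\delta)$.

Assumption (A2) keeps the empirical noise rates close to $q$. With clean labels, every $N\ge1$ is allowed.

## 4 Main Results

### 4.1 Generalization

Define

$$\kappa^2=\frac{R^4}{(R^2+d/N)(R^2+d)},\qquad \tilde\kappa^2=\frac{\tilde R^4}{(\tilde R^2+d/M)(\tilde R^2+d)}\asymp\frac{\mathsf S}{d}.$$

Thus $\kappa$ is the correlation between $\hat\mu$ and the signed query in a clean pre-training task, and $\tilde\kappa$ is its test-time counterpart. With $1/0=\infty$, put

$$r=B\kappa^2\ \wedge\ d\ \wedge\ \frac1{q\kappa^2}\Big(\frac{d^2}B\vee\frac B{d^2}\Big),\qquad \mathcal E=r\tilde\kappa^2\wedge M\log\frac1p .$$

We prove the following two bounds:

$$\operatorname{err}(W_\infty)-p\le Ce^{-c\mathcal E}\quad\text{for all }\tilde R,M,p,\tag{U}$$

$$\operatorname{err}(W_\infty)-p\ge ce^{-C\mathcal E}\quad\text{for all }\tilde R,M,p\text{ with }\tilde R^2\le d/c_0.\tag{L}$$

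**Theorem 2.** *There is a constant $c_1>0$ with the following property. Assume (A1), (A2) and $B\le c_1d^2$, and let $R>0$ be arbitrary. With probability at least $1-\delta$, the pre-training data are separable and the max-margin solution satisfies (U) and (L).*

**Theorem 3.** *There is a constant $C_1$ with the following property. Assume (A1), (A2), $B>c_1d^2$, $q\ge c_0$, $R^2\le d/c_0$ and $d\kappa^2\ge C_0\log(2B/\delta)$. With probability at least $1-\delta$:*

1. *(L) holds.*
2. *If $B\ge C_1d^2$, the data are not separable and (U) holds.*
3. *If $R^2\ge c_0d$, then (U) also holds for $c_1d^2<B<C_1d^2$.*

Together the theorems give the table in the introduction. They have several other consequences.

- **Clean labels.** For $p=q=0$ and $B\le c_1d^2$, the exponent $\sqrt{\mathcal E}/\log^2(B/\delta)$ of [MV25] improves to $\mathcal E$.
- **Tolerance to noise.** In Theorem 2, $r\asymp d$ holds exactly when $d\lesssim B\kappa^2\lesssim d/q$. Beyond this range, further tasks reduce $r$.
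- **A stronger signal can hurt.** For constant $q$ and $B=\lfloor c_1d^2\rfloor$, we have $r\asymp d$ when $\kappa^2\asymp1/d$, but $r\asymp1$ when $R\gtrsim\sqrt d$. In the latter case (L) keeps the excess error above a constant, however long the test prompt is.
- **Nearly unsolvable tasks suffice.** Let $R\le1$, $N\ge d/R^2$ and $B=\lfloor c_1d^2\rfloor$. Then $r\asymp dR^2$, which diverges once $R\gg d^{-1/2}$. This includes pre-training tasks whose Bayes error tends to $1/2$.

The theorem of [FV25] also allows a general cluster covariance, and clean data with $B>c_1d^2$. On that whole range we have the following weaker improvement. It replaces their factor $(1\wedge B/d)/\log^2(2B^2/\delta)$ by $\sqrt{1\wedge B/d}$. For identity covariance, the square root was obtained, with logarithmic losses, in [MV25].

**Proposition 4.** *Let $q=0$, and let $z_i\sim\mathsf N(0,\Lambda)$ both in pre-training and at test time. Assume (A1) and the signal condition of [FV25],*

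$$R^2\ge C_0\sqrt{d\operatorname{tr}\Lambda^2}\ \vee\ C_0\Big(\frac{\operatorname{tr}\Lambda}d\vee\sqrt{\frac{\operatorname{tr}\Lambda^2}N}\vee\|\Lambda\|_{\rm op}\Big)\log\frac{2B}\delta .$$

*With probability at least $1-\delta$, the data are separable and*

$$\operatorname{err}(W_\infty)\le p+p^{cM}+C\exp\Big(-c\sqrt{1\wedge\tfrac Bd}\,\Big(\sqrt d\wedge\frac{\tilde R}{\|\Lambda\|_{\rm op}^{1/2}}\wedge\frac{\sqrt M\tilde R^2}{\|\Lambda\|_{\rm op}\sqrt d}\Big)\Big).$$

### 4.2 Benign Overfitting

The quantity $r$ also controls memorization of the test prompt.

**Theorem 5.** *Whenever Theorem 2 or 3 asserts (U), the following holds on the same event. If $M\tilde R^2\le d/2$, then*

$$\mathbb P\big(\exists k\le M:\ \operatorname{sign}\hat y(x_k;W_\infty)\ne y_k\big)\le CMe^{-cr/M}.$$

For example, fix $p,q>0$ and take $R\ge\sqrt d$ and $1\ll B\ll d^2$, so that $r\to\infty$. Choose $M=\lceil\sqrt r\,\rceil$ and $\tilde R^2=d/(2M)$. The transformer fits all $B$ pre-training targets, including the flipped ones. It fits all in-context labels with probability at least $1-Ce^{-c\sqrt r}$. Its test error is at most $p+Ce^{-c\sqrt r}$.

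## 5 Proof Sketch

The test margin is a bilinear form whose mean is proportional to $\operatorname{tr}W$. Its fluctuations are governed by $\|W\|_F$ and $\|W\|_{\rm op}$. The theorems therefore reduce to the next statement.

**Proposition 6.** *Under the hypotheses of Theorem 2 or 3, with probability at least $1-\delta$, the separability claims hold, $W=W_\infty$ is nonzero, and*

$$(\operatorname{tr}W)^2\le C(1+r)\|W\|_F^2.\tag{P1}$$

*In the cases where (U) is asserted, we also have*

$$r\le C\qquad\text{or}\qquad\operatorname{tr}W\ge c\big(\sqrt r\,\|W\|_F\vee r\|W\|_{\rm op}\big).\tag{P2}$$

To see where $r$ comes from, normalize the features and write $W=\alpha I+W^\circ$. The identity component gives a margin of about $\alpha\kappa$ on clean targets and $-\alpha\kappa$ on flipped ones. For $B\ll d^2$, the traceless features are almost orthonormal. Hence $W^\circ$ can repair each margin separately, at a cost equal to the squared deficit. When $B\kappa^2\gtrsim d$, this gives $\alpha\asymp1/\kappa$ and $\|W\|_F^2\asymp d/\kappa^2+qB$. For constant $q$ and $B\gg d^2$, repair is impossible, and $W^\circ$ is an estimation error of size $d^2/\sqrt B$.

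The main difficulty is the spectral norm, because the dual variables depend on the data. We show that on the set of datasets where certain norms are at most $T$, the solution is an $O(T)$-Lipschitz function of the data. Concentration and rotation invariance then bound the same norms by $T/2$ on nearly all of that set. Iterating gives the right order without logarithmic losses.

When the signal is very weak, the trace is too small to be read off from approximate orthogonality. There we compare $W$ with the solution for a coupled dataset that has no signal.

## 6 Conclusion

A linear transformer that interpolates noisy pre-training labels can still learn in-context, and one quantity $r$ determines the order of its error exponent. Our two-sided bounds require isotropic clusters, and they do not identify the constant in the exponent. For $B>c_1d^2$, they also leave out vanishing noise rates and the signal strengths excluded by Theorem 3. It would be interesting to know whether softmax attention shows the same collapse and recovery.

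## A Properties of the pre-training datasets

### A.1 Conventions and tools

We fix a small $\varepsilon>0$ depending only on $c_0$, and set $c_1=\varepsilon^4$. In Appendices A and B, constants do not depend on $\varepsilon$ unless a subscript says so. The constant $C_0$ is chosen last, so by (A1) we may take $d$ as large as needed.

An event is *likely* if it fails with probability at most $C_\varepsilon(B+d)e^{-c_\varepsilon d}$. By (A1), any fixed number of likely events hold together with probability at least $1-\delta/2$.

Call a random vector $Z$ *$\sigma$-concentrated* if $\mathbb P(|f(Z)-\mathbb Ef(Z)|\ge x)\le2e^{-x^2/\sigma^2}$ for all $x>0$ and all 1-Lipschitz $f$. We use the following known facts.

**(T1)** [Led01, Chapter 5; Mec19, Theorem 5.17] A finite tuple of independent elements, each uniform on $\mathbb S^{d-1}$, distributed as $\mathsf N(0,I/d)$, or Haar on $SO(d)$, is $C/\sqrt d$-concentrated.

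**(T2)** [Ada15] If $Z$ is centered and $\sigma$-concentrated, then for every matrix $A$,

$$\mathbb P\big(|Z^\top AZ-\mathbb EZ^\top AZ|\ge x\big)\le2\exp\Big(-c\Big(\frac{x^2}{\sigma^4\|A\|_F^2}\wedge\frac x{\sigma^2\|A\|_{\rm op}}\Big)\Big).$$

We apply this to bilinear forms $u^\top Av$ by taking $Z=(u,v)$.

**(T3)** [ALPT11, Section 3, with sparsity equal to the number of columns] Let $Z_1,\dots,Z_m$ be independent unit vectors in $\mathbb R^n$, with $m\le n$. Suppose $\|\langle Z_i,y\rangle\|_{\psi_1}\le\psi/\sqrt n$ for all unit $y$. With probability at least $1-Ce^{-c\sqrt m}$, their Gram matrix is within $C(1+\psi)^2\sqrt{m/n}\,\log(e\sqrt{n/m})$ of the identity in spectral norm.

**(T4)** (Kirszbraun) A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.

**(T5)** (Nets) There is a set of at most $5^d$ unit vectors on which every linear map from $\mathbb R^d$ to a normed space attains at least half its norm.

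*Proof of Lemma 1.* For fixed $W\ne0$, we have $m_\tau(W)\neq0$ almost surely. Hence, almost surely, any collection of at most $d^2$ of the linear functionals $m_\tau$ is linearly independent. Suppose some $W\ne0$ has all margins nonnegative. Then fewer than $d^2$ of them vanish, and by linear independence a small perturbation of $W$ makes all margins positive. Otherwise every $W\ne0$ has a negative margin, which gives coercivity and strict convexity. ∎

### A.2 Normalization

Multiplying all features by a positive constant only rescales $W_\infty$. We may therefore replace $\hat\mu_\tau$ and $y_{\tau,N+1}x_{\tau,N+1}$ by

$$u_\tau=b_\tau\theta_1\omega_\tau+\bar\theta_1g_\tau,\qquad v_\tau=s_\tau\theta_2\omega_\tau+\bar\theta_2g'_\tau,$$

where

$$\theta_1^2=\frac{(1-2q)^2R^2}{(1-2q)^2R^2+d/N},\qquad\theta_2^2=\frac{R^2}{R^2+d},\qquad\bar\theta_j=\sqrt{1-\theta_j^2}.$$

Here $\omega_\tau$ is uniform on $\mathbb S^{d-1}$, $g_\tau,g'_\tau\sim\mathsf N(0,I/d)$, $s_\tau=s_{\tau,N+1}$, and $b_\tau=\sum_{i\le N}s_{\tau,i}/(N(1-2q))$. All of these are independent.

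Since $2c_0\kappa\le\theta_1\theta_2\le\kappa$, we redefine $\kappa:=\theta_1\theta_2$ in Appendices A–C. This changes $r$ by at most a constant factor. Note that $\theta_2^2\le C\kappa$. Put

$$X_\tau=u_\tau v_\tau^\top,\quad Y_\tau=X_\tau^\circ,\quad t_\tau=\langle u_\tau,v_\tau\rangle,\quad\eta_\tau=|\langle\omega_\tau,g_\tau\rangle|+|\langle\omega_\tau,g'_\tau\rangle|+|\langle g_\tau,g'_\tau\rangle|.$$

Let $U$ and $V$ have rows $u_\tau^\top$ and $v_\tau^\top$. For $W=\alpha I+W^\circ$, the margins are $m_\tau(W)=\langle W,X_\tau\rangle=\alpha t_\tau+\langle W^\circ,Y_\tau\rangle$.

**Lemma 7.** *Let $n_-=\#\{\tau:s_\tau=-1\}$. With probability at least $1-\delta/2$:*

1. *For all $\tau$, the numbers $b_\tau,\|g_\tau\|,\|g'_\tau\|$ are within $\varepsilon$ of 1, and $\eta_\tau\le C\sqrt{\log(2B/\delta)/d}\le\varepsilon$.*
2. *$\|\eta\|\le C\sqrt{B/d}+\varepsilon$.*
3. *$\sum_\tau s_\tau\ge c_0B$, $\ n_-\ge qB/2-d$, and $\sum_\tau(s_\tau b_\tau-1)^2\le CqB+d$.*

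*Proof.* Each of $\langle\omega_\tau,g_\tau\rangle$, $\langle\omega_\tau,g'_\tau\rangle$ and $\langle g_\tau/\|g_\tau\|,g'_\tau\rangle$ is $\mathsf N(0,1/d)$, independently over $\tau$. Gaussian concentration and (A1) give the claims about $g$, $g'$ and $\eta$.

The other claims are trivial if $q=0$. If $q>0$, Hoeffding's inequality and (A2) control $b_\tau$ and $\sum s_\tau$. The variables $(s_\tau b_\tau-1)^2$ are bounded by $C$ and have mean at most $Cq$. Bernstein's inequality and (A1) control their sum and $n_-$. ∎

Following [FV25], we call this event a *good run*. On a good run,

$$\|u_\tau\|,\|v_\tau\|\in[1-C\varepsilon,1+C\varepsilon],\qquad|t_\tau-\kappa s_\tau b_\tau|\le2\eta_\tau.\tag{2}$$

### A.3 Rotation invariance

We may generate the data by drawing them once and then rotating $(\omega_\tau,g_\tau,g'_\tau)$ by independent Haar matrices $O_\tau\in SO(d)$. Unless stated otherwise, we condition on the first draw and assume it is a good run.

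Then $t$, $s$, $b$, $\eta$ and the norms of $u_\tau,v_\tau$ are deterministic. The only randomness is $O=(O_\tau)_\tau$, and we use the metric $\|O-O'\|^2=\sum_\tau\|O_\tau-O'_\tau\|_F^2$. The matrices $U,V$ are 2-Lipschitz in $O$ for the Frobenius norm, and $\mathbb EY_\tau=0$.

**Lemma 8.** *(a) For deterministic $w\in\mathbb R^B$, with probability at least $1-Ce^{-d}$,*

$$\|D_wU\|_{\rm op}\vee\|D_wV\|_{\rm op}\le C\big(\|w\|_\infty+\|w\|/\sqrt d\big).$$

*(b) Let $B\le\varepsilon^4d^2$, and let $K$ be the Gram matrix of $(Y_\tau)$. With probability at least $1-Ce^{-c\varepsilon^2d}$,*

$$\|K-I\|_{\rm op}\le C\varepsilon,\qquad\|Uy\|_4\vee\|Vy\|_4\le C\|y\|\quad\text{for all }y.\tag{3}$$

*Proof.* Fix a unit vector $y$. The function $\|D_wUy\|$ is $2\|w\|_\infty$-Lipschitz, with mean at most $2\|w\|/\sqrt d$. The function $\|Uy\|_4$ is 2-Lipschitz, with mean at most $CB^{1/4}/\sqrt d$. The same holds for $V$. Now (T1) and (T5) give (a) and the second part of (3).

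By (T2), $\langle A,Y_\tau\rangle=u_\tau^\top A^\circ v_\tau$ has $\psi_1$-norm at most $C\|A\|_F/d$. Also $\|Y_\tau\|_F^2=\|u_\tau\|^2\|v_\tau\|^2-t_\tau^2/d=1+O(\varepsilon)$. Normalize the $Y_\tau$, add independent copies until there are $\lfloor\varepsilon^4d^2\rfloor$ of them, and apply (T3) with $n=d^2$. ∎

For $Q\in SO(d)$, write $QO=(QO_\tau)_\tau$. Call a set *invariant* if it is preserved by all these maps.

**Lemma 9.** *Let $\mathcal G$ be invariant. Let $f$ map $\mathcal G$ to the traceless matrices, be $L$-Lipschitz in Frobenius norm, and satisfy $f(QO)=Qf(O)Q^\top$. Then $\mathbb P(O\in\mathcal G,\ \|f(O)\|_{\rm op}>CL)\le e^{-d}$.*

*Proof.* Extend $f$ by (T4), keeping its values traceless. Put $\tilde f(O)=\mathbb E_Q[Q^\top f(QO)Q]$ with $Q$ Haar. This map is $L$-Lipschitz and equals $f$ on $\mathcal G$. Its mean is $\mathbb E_Q[Q^\top(\mathbb Ef)Q]=0$, because $\mathbb Ef$ is traceless. Apply (T1) to $x^\top\tilde fy$, and take a union bound over pairs $x,y$ from the net in (T5). ∎

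## B Analysis of the max-margin solution

This appendix proves Proposition 6 for $B\le\varepsilon^4d^2$. We work on the event (3). The Gram matrix of $(X_\tau)$ is $K_X=K+tt^\top/d\succeq K$, so

$$\|h\|\le2\Big\|\sum_\tau h_\tau X_\tau\Big\|_F\quad\text{for all }h\in\mathbb R^B.\tag{4}$$

In particular, the data are separable. Write $W=\alpha I+W^\circ$ for the max-margin solution and $m$ for its margins. The KKT conditions are

$$W=\sum_\tau\lambda_\tau X_\tau,\qquad\lambda_\tau\ge0,\qquad m_\tau\ge1,\qquad\lambda_\tau(m_\tau-1)=0.$$

They give $\|W\|_F^2=\sum_\tau\lambda_\tau$ and $\operatorname{tr}W=\langle\lambda,t\rangle$, and (4) gives $\|\lambda\|\le2\|W\|_F$. Any two pairs satisfying the last three conditions obey

$$(\lambda_\tau-\lambda'_\tau)(m_\tau-m'_\tau)\le0.\tag{5}$$

Define the deterministic quantities

$$\phi(\beta)=d\beta^2+\|(\mathbf 1-\beta t)_+\|^2,\qquad\phi_*=\min_\beta\phi(\beta)\le B,\qquad\Gamma=1+\sqrt{\phi_*/d}.$$

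The least squared norm of a traceless $A$ with $(\langle A,Y_\tau\rangle)_\tau=z$ is $z^\top K^{-1}z$. Minimizing over $z\ge\mathbf 1-\beta t$, and then over $\beta$, gives

$$\|W\|_F^2=(1+O(\varepsilon))\,\phi(\alpha)=(1+O(\varepsilon))\,\phi_*.\tag{6}$$

### B.1 Stability

**Lemma 10.** *Let $(U,V)$ and $(U',V')$ have KKT solutions $(W,\lambda)$ and $(W',\lambda')$, and suppose the first dataset satisfies (4). Then $\|W-W'\|_F+\|\lambda-\lambda'\|\le14\Theta$, where*

$$\begin{aligned}\Theta={}&\big(\|D_\lambda V\|_{\rm op}+\|D_{\lambda'}V\|_{\rm op}+\max_\tau\|Wv_\tau\|\big)\|U-U'\|_F\\&+\big(\|D_{\lambda'}U'\|_{\rm op}+\max_\tau\|W'^\top u'_\tau\|\big)\|V-V'\|_F.\end{aligned}$$

*Proof.* Let $\Delta=W-W'$ and $h=\lambda-\lambda'$. We have the identities

$$\begin{aligned}\Delta&=\textstyle\sum_\tau h_\tau u_\tau v_\tau^\top+(U-U')^\top D_{\lambda'}V+U'^\top D_{\lambda'}(V-V'),\\ \Delta&=\textstyle\sum_\tau h_\tau u'_\tau v_\tau^\top+(U-U')^\top D_{\lambda}V+U'^\top D_{\lambda'}(V-V'),\\ m_\tau-m'_\tau&=u_\tau'^\top\Delta v_\tau+(u_\tau-u'_\tau)^\top Wv_\tau+u_\tau'^\top W'(v_\tau-v'_\tau).\end{aligned}$$

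The first identity and (4) give $\|h\|\le2(\|\Delta\|_F+\Theta)$. The third and (5) give $\sum_\tau h_\tau u_\tau'^\top\Delta v_\tau\le\Theta\|h\|$. Taking the inner product of the second with $\Delta$, we get

$$\|\Delta\|_F^2\le\Theta\|h\|+\Theta\|\Delta\|_F\le3\Theta\|\Delta\|_F+2\Theta^2.$$

Hence $\|\Delta\|_F\le4\Theta$ and $\|h\|\le10\Theta$. ∎

**Lemma 11.** *It is likely that*

$$\max_\tau\big(\lambda_\tau+\|Wv_\tau\|+\|W^\top u_\tau\|\big)\le C(\Gamma+\varepsilon\|W\|_{\rm op}).\tag{7}$$

*Proof.* Let $W_{-\tau}$ be the max-margin solution without task $\tau$, or zero if none exists. It is independent of $O_\tau$. By (T1), it is likely that for all $\tau$,

$$\|W_{-\tau}v_\tau\|\vee\|W_{-\tau}^\top u_\tau\|\le2\|W_{-\tau}\|_F/\sqrt d+\varepsilon\|W_{-\tau}\|_{\rm op}.$$

Put $J=\|W-W_{-\tau}\|_F$. Since $\|W_{-\tau}\|_F\le\|W\|_F$, (6) bounds the right side by $C\Gamma+\varepsilon(\|W\|_{\rm op}+J)$.

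Let $h$ be the difference of the two dual vectors, so that $h_\tau=\lambda_\tau$. Applying (5) to the other tasks gives

$$J^2=\sum_\nu h_\nu\langle W-W_{-\tau},X_\nu\rangle\le\lambda_\tau\big(1-u_\tau^\top W_{-\tau}v_\tau\big).$$

By (4), $\lambda_\tau\le2J$. Thus $J\le2+4\|W_{-\tau}v_\tau\|\le C\Gamma+4\varepsilon(\|W\|_{\rm op}+J)$. It follows that $J\le C(\Gamma+\varepsilon\|W\|_{\rm op})$, which bounds all three terms in (7). ∎

### B.2 The spectral norm

**Lemma 12.** *It is likely that $\|W\|_{\rm op}\le C\Gamma/\sqrt\varepsilon$ and $\|D_\lambda U\|_{\rm op}+\max_\tau\|W^\top u_\tau\|\le C\Gamma$.*

*Proof.* For deterministic $T\ge\Gamma$ and $w\in\mathbb R^B$, let $\mathcal G(T,w)$ be the invariant set on which (3) and (7) hold and

$$\|W\|_{\rm op}\le T/\sqrt\varepsilon,\qquad\|\lambda-w\|_4\le T,\qquad\|D_wU\|_{\rm op}\vee\|D_wV\|_{\rm op}\le T.$$

By (6), $\mathcal G(4\sqrt d\,\Gamma,0)$ is likely. We claim that if $T\ge C_2\Gamma$, for a large constant $C_2$, then some deterministic $\bar w$ satisfies

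$$\mathbb P(\mathcal G(T/2,\bar w))\ge\mathbb P(\mathcal G(T,w))-Ce^{-c\varepsilon^2d}.\tag{8}$$

*The solution is Lipschitz.* Take two points of $\mathcal G=\mathcal G(T,w)$. Hölder's inequality and (3) give

$$\|D_{\lambda'}V\|_{\rm op}\le\|D_wV\|_{\rm op}+C\|\lambda'-w\|_4\le CT.$$

The other weighted norms in Lemma 10 are bounded in the same way. By (7), the two maxima in that lemma are at most $CT$. So $W$ and $\lambda$ are $CT$-Lipschitz on $\mathcal G$.

*First condition.* Apply Lemma 9 to $W^\circ$. On $\mathcal G$, outside a set of measure $e^{-d}$,

$$\|W\|_{\rm op}\le|\alpha|+CT\le2\Gamma+CT\le T/(2\sqrt\varepsilon).$$

The last step holds because $\varepsilon$ is small.

*Second condition.* Extend $\lambda$ from $\mathcal G$ to a $CT$-Lipschitz map $\tilde\lambda$ by (T4), and set $\bar w=\mathbb E\tilde\lambda$. By (T1), each coordinate of $\tilde\lambda-\bar w$ has fourth moment at most $CT^4/d^2$. Hence

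$$\mathbb E\|\tilde\lambda-\bar w\|_4\le CT(B/d^2)^{1/4}\le C\varepsilon T.$$

By (T1) again, on $\mathcal G$ and outside a set of measure $2e^{-c\varepsilon^2d}$,

$$\|\lambda-\bar w\|_4\le C\varepsilon T\le T/2.\tag{9}$$

*Third condition.* If no point of $\mathcal G$ satisfies (9), then (8) is trivial. Otherwise, using (6), (7) and (9) at one such point gives

$$\|\bar w\|_\infty\le C(\Gamma+\sqrt\varepsilon\,T),\qquad\|\bar w\|\le\|\lambda\|+B^{1/4}\|\lambda-\bar w\|_4\le C\sqrt d\,(\Gamma+\varepsilon T).$$

The vector $\bar w$ is deterministic, so Lemma 8(a) applies. With probability at least $1-Ce^{-d}$, both $\|D_{\bar w}U\|_{\rm op}$ and $\|D_{\bar w}V\|_{\rm op}$ are at most $C(\Gamma+\sqrt\varepsilon\,T)\le T/2$. This proves (8).

After $O(\log d)$ applications of (8), we reach a likely set $\mathcal G(T,w)$ with $T\le C_2\Gamma$. Both conclusions hold on this set. ∎

### B.3 The trace when $B\kappa^2\ge\sqrt\varepsilon\,d$

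Lemma 7 gives $\|\eta\|\le C\varepsilon^2\sqrt d$. By (2), $\|t-\kappa s\|\le C\varepsilon\kappa\sqrt B$. So $\|t\|\le2\kappa\sqrt B$, and the average $\bar t$ of the $t_\tau$ lies in $[c_0\kappa/2,2\kappa]$. Therefore

$$\phi_*\le\min_\beta\big(d\beta^2+\|\mathbf 1-\beta t\|^2\big)=B-\frac{B^2\bar t^{\,2}}{d+\|t\|^2}\le(1-c\sqrt\varepsilon)B.$$

Jensen's inequality and (6) give

$$B(1-\alpha\bar t)_+^2\le\phi(\alpha)\le(1+C\varepsilon)(1-c\sqrt\varepsilon)B.$$

For small $\varepsilon$, this forces $\alpha\ge c\sqrt\varepsilon/\kappa$.

Put $Z=d+q\kappa^2B$. By (2) and Lemma 7, $\|t-\kappa\mathbf 1\|^2\le CZ$ and $\|t_-\|\ge\frac12\kappa\sqrt{n_-}-2\|\eta\|$. The second bound implies $d+\|t_-\|^2\ge cZ$. Since $\alpha>0$,

$$c\alpha^2Z\le\alpha^2(d+\|t_-\|^2)\le\phi(\alpha)\le2\phi(1/\kappa)\le CZ/\kappa^2.$$

Hence $\operatorname{tr}W\asymp_\varepsilon d/\kappa$ and $\|W\|_F^2\asymp_\varepsilon Z/\kappa^2$.

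In the present case $r\asymp_\varepsilon d^2/Z$, so $\operatorname{tr}W\asymp_\varepsilon\sqrt r\,\|W\|_F$. Since $\|W\|_F\ge c_\varepsilon\sqrt d$, Lemma 12 gives $\|W\|_{\rm op}\le C_\varepsilon\|W\|_F/\sqrt d$. As $r\le d$, both (P1) and (P2) follow.

### B.4 The trace when $B\kappa^2<\sqrt\varepsilon\,d$

Here $r=B\kappa^2$. By (2), $\|t\|^2\le C\sqrt\varepsilon\,d$, so $\|K_X-I\|_{\rm op}\le C\sqrt\varepsilon$. The KKT conditions imply $\langle K_X\lambda-\mathbf 1,\lambda-\mathbf 1\rangle\le0$. For $h=\lambda-\mathbf 1$, this says $\langle K_Xh,h\rangle\le\langle(I-K_X)\mathbf 1,h\rangle$. Thus

$$\|\lambda-\mathbf 1\|\le C\sqrt{\varepsilon B},\qquad\|W\|_F^2=\sum_\tau\lambda_\tau\asymp B.\tag{10}$$

**A dataset with no signal.** In this step we drop the conditioning. For each task, let $P$ be the projection onto $u^\perp$, and define

$$v^0=(I-P)g'+\|Pg'\|\frac{Pv}{\|Pv\|},\qquad t^0=\langle u,v^0\rangle=\langle u,g'\rangle.$$

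Given $u$, the law of $(v,g')$ is invariant under rotations that fix $u$. So $Pv/\|Pv\|$ is uniform on the unit sphere of $u^\perp$ and independent of $((I-P)g',\|Pg'\|)$. Also $g'$ is independent of $u$. Hence $v^0\sim\mathsf N(0,I/d)$, independently of $u$.

Let $(W^0,\lambda^0)$ be the KKT solution for $(U,V^0)$, which exists almost surely because $B\le d^2$. The law of $W^0$ is invariant under $W^0\mapsto W^0Q$ for $Q\in SO(d)$. For Haar $Q$, the function $\operatorname{tr}(W^0Q)$ is centered and $\|W^0\|_F$-Lipschitz. So, with unconditional probability at least $1-2e^{-cd}$,

$$|\operatorname{tr}W^0|\le\|W^0\|_F.$$

**Comparing the two datasets.** Return to a good run. The vector $v_\tau^0$ rotates with $O_\tau$ and has norm $\|g'_\tau\|$, so Lemma 8(b) applies to $(U,V^0)$. It is therefore likely that this dataset satisfies (4). In that case $\|W^0\|_F^2\le\sqrt B\|\lambda^0\|\le2\sqrt B\|W^0\|_F$, so $\|W^0\|_F\le2\sqrt B$.

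For each task, $|t^0|\le2\eta$ and

$$\begin{aligned}t-t^0&=s\theta_2\langle u,\omega\rangle-(1-\bar\theta_2)t^0=\kappa sb+O(\theta_2\eta),\\ \|v\|^2-\|g'\|^2&=\theta_2^2(1-\|g'\|^2)+2s\theta_2\bar\theta_2\langle\omega,g'\rangle=O(\kappa+\theta_2\eta).\end{aligned}$$

Subtracting $(t^2-(t^0)^2)/\|u\|^2$ from the second line gives $\|Pv\|^2-\|Pg'\|^2=O(\kappa+\theta_2\eta)$. Since $\|Pg'\|\ge1/2$, we obtain $\|v-v^0\|\le C(\kappa+\theta_2\eta)$.

Put $H=1+\kappa\sqrt B$. Using $\theta_2^2\le C\kappa$ and $\sqrt B\le\varepsilon^2d$,

$$\theta_2\|\eta\|\le C\sqrt{\kappa B/d}+\varepsilon\le C\varepsilon(\kappa\sqrt B)^{1/2}+\varepsilon\le C\varepsilon H.$$

Summing squares over the tasks gives

$$\|V-V^0\|_F\le CH,\qquad\|t-t^0-\kappa s\|\le C\varepsilon H.\tag{11}$$

Apply Lemma 10 with $(U,V^0)$ as the first dataset and $(U,V)$ as the second. The first term of $\Theta$ vanishes, and Lemma 12 gives $\|\lambda-\lambda^0\|\le C\Gamma H$. Moreover,

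$$\Gamma\|t^0\|\le C(1+\sqrt{B/d})(\sqrt{B/d}+\varepsilon)\le C\varepsilon\sqrt B.$$

Now write $\operatorname{tr}W=\operatorname{tr}W^0+\langle\lambda-\lambda^0,t^0\rangle+\langle\lambda,t-t^0\rangle$. The bounds above, with (10) and (11), give

$$\Big|\operatorname{tr}W-\kappa\sum_\tau s_\tau\Big|\le C\sqrt\varepsilon\,\kappa B+C\sqrt B.$$

Together with (10), this proves (P1).

If $r=B\kappa^2$ exceeds a large constant, the same bound gives $\operatorname{tr}W\ge c_0\kappa B/2$. Since $\Gamma\le1+\sqrt{B/d}\le2/\kappa$, Lemma 12 gives $\|W\|_{\rm op}\le C_\varepsilon/\kappa$. These two estimates and (10) prove (P2). ∎

## C Analysis at and beyond the interpolation threshold

This appendix proves Proposition 6 under the hypotheses of Theorem 3. Constants may now depend on the fixed $\varepsilon$, but not on $C_1$.

Since $d\kappa^2\ge C_0\log(2B/\delta)$, Lemma 7 and (2) give $|t_\tau-\kappa s_\tau|\le3\varepsilon\kappa$ for all $\tau$. Each sign occurs among the $s_\tau$ at least $cB$ times. Apply Lemma 8(b) to blocks of $\lfloor\varepsilon^4d^2\rfloor$ tasks, the last possibly smaller, and Lemma 8(a) to $w=\mathbf 1$. It is then likely that

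$$\sum_\tau\langle A,Y_\tau\rangle^2\le\frac{CB}{d^2}\|A\|_F^2\ \text{ for all }A,\qquad\|U\|_{\rm op}\vee\|V\|_{\rm op}\le C\sqrt{B/d}.\tag{12}$$

### C.1 Proof of (P1)

Take any $W=\alpha I+W^\circ$, and sum its margins over the tasks with $\alpha t_\tau<0$. By (12) and Cauchy–Schwarz,

$$\kappa|\alpha|\le C_3\Big(\frac{\|W^\circ\|_F}d+\frac1B\sum_\tau m_\tau(W)_-\Big).\tag{13}$$

The last term is zero if $W$ separates the data. It is at most 1 if $\mathcal L(W)\le\mathcal L(0)$, because $m_-\le\ell(m)$.

Let $S(\beta)=\sum_\tau\ell'(\beta t_\tau)Y_\tau$. We claim it is likely that

$$\|S(\beta)\|_F\asymp\sqrt B\quad\text{for all }|\beta|\le2C_3/\kappa.\tag{14}$$

For fixed $\beta$, the coefficients are deterministic and have absolute value in $[c,1]$. The $Y_\tau$ are independent and centered, so $\mathbb E\|S(\beta)\|_F^2\asymp B$. The function $\|S(\beta)\|_F$ is $C\sqrt B$-Lipschitz in $O$. By (T1), its variance is at most $CB/d$, and it is of order $\sqrt B$ with probability at least $1-2e^{-cd}$. Finally, $S$ is $C\kappa B$-Lipschitz in $\beta$, so a union bound over a grid of $C\sqrt B$ points proves (14).

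Suppose $W$ minimizes $\mathcal L$ and $\|W^\circ\|_F\le d$. Then (13) gives $|\alpha|\le2C_3/\kappa$. Stationarity gives $\sum_\tau\ell'(m_\tau)Y_\tau=0$. Using (14), $|\ell''|\le1$, and the first bound of (12) twice,

$$c\sqrt B\le\Big\|\sum_\tau\big(\ell'(\alpha t_\tau)-\ell'(m_\tau)\big)Y_\tau\Big\|_F\le\frac{CB}{d^2}\|W^\circ\|_F.$$

So $\|W^\circ\|_F\ge cd^2/\sqrt B$. This also holds if $\|W^\circ\|_F>d$, because $B>c_1d^2$. In particular, $W\neq0$.

Whether $W=W_\infty$ is a separator or a minimizer, (13) now gives $\kappa|\alpha|\le C\sqrt B\|W^\circ\|_F/d^2$. Combining this with $(\operatorname{tr}W)^2\le d\|W\|_F^2$,

$$\frac{(\operatorname{tr}W)^2}{\|W\|_F^2}\le C\Big(d\wedge\frac B{\kappa^2d^2}\Big)\asymp r.$$

The last step uses $B\kappa^2\ge cd$.

### C.2 Proof of (P2)

If $R^2\ge c_0d$ and $B<C_1d^2$, then $r$ is bounded by a constant and (P2) is trivial. So assume $B\ge C_1d^2$. Define the norm

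$$\|\alpha I+W^\circ\|_\kappa^2=\kappa^2\alpha^2+\|W^\circ\|_F^2/d^2.$$

By (12),

$$\sum_\tau m_\tau(W)^2\le CB\|W\|_\kappa^2\quad\text{for all }W.\tag{15}$$

**Local strong convexity.** Let $A$ be traceless, and let $(e_1,e_2)$ be a uniform orthonormal pair. Then

$$\|A\|_F^2=d\,\mathbb E(e_1^\top Ae_1)^2+d(d-1)\,\mathbb E(e_1^\top Ae_2)^2.$$

By (T2), the first term is at most $C\|A\|_F^2/d$. So $\mathbb E(e_1^\top Ae_2)^2\ge\|A\|_F^2/(2d^2)$.

The directions of $u_\tau,v_\tau$ are distributed as $e_1$ and $\cos\vartheta\,e_1+\sin\vartheta\,e_2$, for a deterministic angle $\vartheta$. Since $R^2\le d/c_0$, we have $\kappa^2\le1/(1+c_0)$, and hence $\sin^2\vartheta\ge c$. In $\mathbb E(u_\tau^\top Av_\tau)^2$, the cross term vanishes by the symmetry $e_2\mapsto-e_2$. This expectation is therefore at least $c\|A\|_F^2/d^2$.

It follows that $\mathbb Em_\tau(\Delta)^2\ge c\|\Delta\|_\kappa^2$ for every $\Delta$. By (T2), $\mathbb Em_\tau(\Delta)^4\le C\|\Delta\|_\kappa^4$. The Paley–Zygmund inequality gives a constant $c_2>0$ with

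$$\mathbb P\big(|m_\tau(\Delta)|\ge c_2\|\Delta\|_\kappa\big)\ge3c_2.$$

As subsets of the feature space, these events are unions of two half-spaces. They form a class of VC dimension $O(d^2)$. The largest deviation of their empirical frequencies from their means therefore has expectation at most $Cd/\sqrt B$ [Ver18, Theorem 8.3.23, whose symmetrization proof needs only independence]. Take $C_1$ large and apply the bounded differences inequality. It is then likely that

$$\#\{\tau:|m_\tau(\Delta)|\ge c_2\|\Delta\|_\kappa\}\ge2c_2B\quad\text{for all }\Delta.\tag{16}$$

Let $\mathcal G$ be the invariant set on which (12), (14) and (16) hold. Suppose $\|W\|_\kappa,\|W'\|_\kappa\le C_3+1$. By (15), both margins lie in a fixed interval $[-C,C]$ on all but $c_2B$ tasks. On this interval $\ell''\ge c$. Hence (16) and convexity give, on $\mathcal G$,

$$\langle\nabla\mathcal L(W)-\nabla\mathcal L(W'),W-W'\rangle\ge cB\|W-W'\|_\kappa^2.\tag{17}$$

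**Location of the minimizer.** Let $\alpha_*$ minimize the deterministic function $\beta\mapsto\sum_\tau\ell(\beta t_\tau)$. Its derivative at zero is at most $-c\kappa B$, and its second derivative is at most $\kappa^2B$. With (13), this gives $c\le\kappa\alpha_*\le C_3$. Also $\nabla\mathcal L(\alpha_*I)=S(\alpha_*)$. For $\|\Delta\|_\kappa\le1$, (14) and (17) give

$$\langle\nabla\mathcal L(\alpha_*I+\Delta),\Delta\rangle\ge cB\|\Delta\|_\kappa^2-Cd\sqrt B\|\Delta\|_\kappa.$$

This is positive when $\|\Delta\|_\kappa$ is a large constant multiple of $d/\sqrt B$, a radius below 1 if $C_1$ is large. So on $\mathcal G$ the loss has a minimizer $W$ with $\|W-\alpha_*I\|_\kappa\le Cd/\sqrt B$, and it is unique by (17). In particular, the data are not separable. For $C_1$ large,

$$\alpha\asymp1/\kappa,\qquad\|W^\circ\|_F\le Cd^2/\sqrt B.\tag{18}$$

**The spectral norm.** Take $O,O'$ in the invariant set $\mathcal G\cap\{\|W^\circ\|_{\rm op}\le T\}$, and let $\Delta=W-W'$. By (17) and stationarity for both datasets,

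$$\begin{aligned}cB\|\Delta\|_\kappa^2\le{}&\sum_\tau\ell'(\langle W',X'_\tau\rangle)\langle X'_\tau-X_\tau,\Delta\rangle\\&+\sum_\tau\big(\ell'(\langle W',X'_\tau\rangle)-\ell'(\langle W',X_\tau\rangle)\big)\langle X_\tau,\Delta\rangle.\end{aligned}$$

Each $X'_\tau-X_\tau$ is traceless, because $t_\tau$ is deterministic. By (12), the first sum is at most $C\sqrt{B/d}\,\|O-O'\|\,\|\Delta^\circ\|_F$. Also $|\langle W',X'_\tau-X_\tau\rangle|\le CT\|O_\tau-O'_\tau\|_F$. By (15), the second sum is at most $CT\sqrt B\,\|O-O'\|\,\|\Delta\|_\kappa$. Consequently,

$$\|\Delta^\circ\|_F\le d\|\Delta\|_\kappa\le\frac{Cd(\sqrt d+T)}{\sqrt B}\|O-O'\|.$$

For $C_1$ large, Lemma 9 improves the bound $\|W^\circ\|_{\rm op}\le T$ to $Cd^{3/2}/\sqrt B+T/2$, at a cost of $e^{-d}$ in probability. Start from (18) and repeat this step $\lceil\log_2d\rceil$ times. It is then likely that $\|W^\circ\|_{\rm op}\le Cd^{3/2}/\sqrt B$.

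Since $\operatorname{tr}W\asymp d/\kappa$ and $1/r\asymp1/d+\kappa^2d^2/B$, we conclude that

$$\|W\|_F\le C\operatorname{tr}W/\sqrt r,\qquad\|W\|_{\rm op}\le C\operatorname{tr}W/\sqrt{dr}\le C\operatorname{tr}W/r.$$

This completes the proof of Proposition 6. ∎

## D Proof of Theorems 2 and 3

Fix $W$ as in Proposition 6. All probabilities now refer to the test task.

**Lemma 13.** *Suppose $W$ satisfies (P2). Let $(u,v)$ be centered and $C/\sqrt d$-concentrated, with $\mathbb Euv^\top=\gamma I/d$ for some $\gamma\in(0,2]$. Then $\mathbb P(u^\top Wv\le0)\le Ce^{-c\gamma^2r}$.*

*Proof.* The claim is trivial if $r\le C$. Otherwise $u^\top Wv$ has mean $\gamma\operatorname{tr}W/d>0$, and (T2) bounds the probability by

$$2\exp\Big(-c\Big(\frac{\gamma^2(\operatorname{tr}W)^2}{\|W\|_F^2}\wedge\frac{\gamma\operatorname{tr}W}{\|W\|_{\rm op}}\Big)\Big).\tag{19}$$

Now apply (P2). ∎

Let $a=M^{-1}\sum_{i\le M}s_i$. Up to positive factors, $\hat\mu$ and $\tilde y_{M+1}x_{M+1}$ equal

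$$u=a\theta_1\omega+\bar\theta_1g,\qquad v=\theta_2\omega+\bar\theta_2g'.$$

Here $\omega,g,g'$ are as in Appendix A.2, but now $\theta_1^2=\tilde R^2/(\tilde R^2+d/M)$ and $\theta_2^2=\tilde R^2/(\tilde R^2+d)$. Thus $\theta_1\theta_2=\tilde\kappa$. Put $e(a)=\mathbb P(u^\top Wv<0\mid a)$. The query's flip is independent of $(u,v)$ and ties have probability zero, so

$$\operatorname{err}(W)-p=(1-2p)\,\mathbb Ee(a).$$

**Upper bound.** For $a\ge c_0$, Lemma 13 with $\gamma=a\tilde\kappa$ gives $e(a)\le Ce^{-cr\tilde\kappa^2}$. The Chernoff bound gives

$$\mathbb P(a<c_0)\le\exp\big(-M\,\mathrm{KL}(\tfrac{1-c_0}2\,\|\,p)\big)\le p^{cM}.$$

For the last step, the ratio of this divergence to $\log(1/p)$ is continuous and positive on $(0,\frac12-c_0]$, with a positive limit at zero. This proves (U).

**Lower bound.** By symmetry, $e(1)+e(-1)=1$. Each of the values $a=\pm1$ has probability at least $p^M$, so $\mathbb Ee(a)\ge p^M$.

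Next, $\mathbb P(a\ge c_0)\ge c_0$, because $\mathbb Ea\ge2c_0$ and $a\le1$. Fix $a\ge c_0$, and let $\Phi$ be the standard normal distribution function. Integrating over $g'$ gives

$$e(a)=\mathbb E\,\Phi(-\xi),\qquad\xi=\frac{\tilde R\,u^\top W\omega}{\|W^\top u\|}.$$

We have $\mathbb E\|W^\top u\|^2\ge c_0^2\|W\|_F^2/d$, and (T1) gives $\mathbb E\|W^\top u\|^4\le C\|W\|_F^4/d^2$. By Paley–Zygmund, $\|W^\top u\|^2\ge c\|W\|_F^2/d$ with probability at least some constant $2c_3>0$. By (T2),

$$\mathbb E(u^\top W\omega)^2\le C\big(\theta_1^2(\operatorname{tr}W)^2+\|W\|_F^2\big)/d^2.$$

Markov's inequality and (P1) now show that, with probability at least $c_3$,

$$\xi^2\le C\frac{\tilde R^2}d(1+\theta_1^2r)\le C(1+r\tilde\kappa^2).$$

The last step uses $\tilde R^2/d\le C\theta_2^2$, which holds because $\tilde R^2\le d/c_0$. Since $\Phi(-x)\ge ce^{-x^2}$, we get $\mathbb Ee(a)\ge ce^{-Cr\tilde\kappa^2}$. Together with $\mathbb Ee(a)\ge p^M$, this proves (L). ∎

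## E Proof of Theorem 5

Condition on the flips, and write $y_ix_i=s_i\tilde R\omega+\sqrt d\,g_i$ with independent $g_i\sim\mathsf N(0,I/d)$. For fixed $k$, set

$$u=\frac1{\sqrt{Md}}\sum_{i\le M}y_ix_i,\qquad v=\frac{y_kx_k}{\sqrt d}.$$

Example $k$ is fitted when $u^\top Wv>0$. Since $M\tilde R^2\le d/2$, the pair $(u,v)$ is the image of $(\omega,g_1,\dots,g_M)$ under a linear map of bounded norm. It is therefore centered and $C/\sqrt d$-concentrated. Moreover $\mathbb Euv^\top=\gamma I/d$, where

$$\gamma=\frac1{\sqrt M}\Big(1+\frac{\tilde R^2}d\,s_k\sum_{i\le M}s_i\Big)\in\Big[\frac1{2\sqrt M},\frac32\Big].$$

Apply Lemma 13 and take a union bound over $k$. ∎

## F Proof of Proposition 4

Use the unnormalized vectors $u_\tau=\mu_\tau+\zeta_\tau/\sqrt N$ and $v_\tau=\mu_\tau+\zeta'_\tau$, with independent $\zeta_\tau,\zeta_\tau'\sim\mathsf N(0,\Lambda)$. Then

$$t_\tau=R^2+\langle\mu_\tau,\zeta_\tau/\sqrt N+\zeta'_\tau\rangle+\langle\zeta_\tau,\zeta'_\tau\rangle/\sqrt N.$$

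Given $\mu_\tau$, the second term is Gaussian with variance at most $2R^2\|\Lambda\|_{\rm op}$. By (T2), the third has $\psi_1$-norm at most $C\sqrt{\operatorname{tr}\Lambda^2/N}$. So with probability at least $1-\delta/2$, all $t_\tau\ge R^2/2$. The identity then separates the data, and the KKT conditions give

$$\operatorname{tr}W=\langle\lambda,t\rangle\ge\tfrac12R^2\|W\|_F^2.$$

The signal condition implies $\operatorname{tr}\Lambda\le R^2$ and $\|R^2I/d+\Lambda\|_F^2\le4R^4/d$. The Schatten 4-norm of $V$ therefore satisfies

$$\mathbb E\|V\|_{S_4}^4=\sum_{\tau,\nu}\mathbb E\langle v_\tau,v_\nu\rangle^2\le CR^4(B+B^2/d).$$

This norm is 1-Lipschitz, and by (T1), $V$ is $C(R^2/d+\|\Lambda\|_{\rm op})^{1/2}$-concentrated. The same holds for $U$. By (A1) and the signal condition, both norms exceed their means by at most $R$ with probability at least $1-\delta/2$. Summing the margin constraints gives

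$$B\le\langle W,U^\top V\rangle\le\|W\|_F\|U\|_{S_4}\|V\|_{S_4}\le CR^2\sqrt{B+B^2/d}\,\|W\|_F.$$

Hence $\operatorname{tr}W\ge c\sqrt{B\wedge d}\,\|W\|_F$.

Rescale the test data so that $\|\Lambda\|_{\rm op}=1$. In Appendix D, replace $g,g'$ by $\Lambda^{1/2}g,\Lambda^{1/2}g'$. This preserves both the concentration of $(u,v)$ and the value of $\mathbb Euv^\top$. Using $\|W\|_{\rm op}\le\|W\|_F$ in (19), we get

$$e(a)\le C\exp\big(-c\tilde\kappa\sqrt{B\wedge d}\,\big)\quad\text{for }a\ge c_0.$$

The claim follows from $\mathbb P(a<c_0)\le p^{cM}$ and $d\tilde\kappa^2\asymp\mathsf S$, after undoing the rescaling. ∎
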